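\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Outer Bound for Generating Dependent Random Variables at Two Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes observe correlated i.i.d.\ sources and exchange $r$ rounds of messages. Using private randomness, they must produce outputs whose joint law with the sources approaches a prescribed i.i.d.\ law in total variation. For finite source and output alphabets, we give a short, self-contained proof of the outer bound of Gohari and Anantharam on the rates needed. The proof runs a block code on a single pair of source letters and then prunes the resulting protocol by linear algebra. It also shows that the convex closure in the $r$-round bound is unnecessary, and that every auxiliary variable in that bound can be limited to $K+1$ values, where $K$ is the product of the four alphabet sizes. Their one-round and round-independent outer bounds follow quickly. We include a short proof of their inner bound for identical sources.
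\end{abstract}

\section{Introduction}
In a coordination problem, the purpose of communication is to give the actions of several nodes a prescribed joint distribution \cite{CPC}. Wyner's common information \cite{Wyner} and Cuff's channel synthesis \cite{Cuff08,Cuff13} are the basic examples. Gohari and Anantharam \cite{GA} considered two nodes that both have inputs, both produce outputs, and may interact. Their central result, Theorem~2 of \cite{GA}, is an outer bound on the rates admissible with $r$ rounds. Our aim is a simpler proof of this theorem.

The closest later work is that of Yassaee, Gohari and Aref \cite{YGA}, who determined the exact region. Their converse is the simplest earlier route to the rate inequalities that we know. Following Cuff's pattern, it combines estimates for nearly i.i.d.\ sequences, a family of relaxed regions, a separate verification of the Markov chains, and cardinality bounds that grow from round to round. Those cardinality bounds are slightly weaker than the ones in \cite{GA}, which are obtained from Fenchel's refinement of Carath\'eodory's theorem.

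Much of the work in both proofs goes into establishing $r+2$ Markov chains and preserving them while the alphabets are reduced. We avoid this work by handling only protocols that the nodes can actually execute. There are two steps.
\begin{enumerate}
\item A block code is run on a single pair of source letters. The result is again a code, so the Markov chains are automatic. The approximation error enters the block entropies through one use of Fano's inequality.
\item The protocol is pruned at one history at a time. If a history has more than $K+1$ continuations, a homogeneous linear system has a nonzero solution, and this solution deletes one of them. No support lemma, connectedness argument or induction over rounds is needed.
\end{enumerate}
A convergent subsequence of stochastic matrices then finishes the proof. The final protocol has at most $(K+1)^r$ transcripts, whereas the bounds in \cite{GA,YGA} allow more than $K^{2^r-1}$. The brevity does not depend on the bound of \cite{GA} being loose: a few more lines give the tight converse of \cite{YGA}.

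The individual ideas have antecedents. The first step is the embedding of Braverman and Rao \cite[Theorem~3.17]{BR}, which builds on \cite{BJKS,BBCR}. It produces Kaspi's auxiliary variable \cite{Kaspi}, also used in \cite{GA,YGA}. The second step is the elimination argument behind Carath\'eodory's theorem, applied locally. Information costs are treated as averages over the leaves of a protocol in \cite{BS}, and related local convexity arguments underlie \cite{MI,BKMN}. Our contribution is to assemble these ideas into a proof that needs nothing further, and to obtain the smaller alphabets for this problem.

Section~\ref{sec:def} fixes the model. Sections~\ref{sec:res} and~\ref{sec:ach} state the results, numbered to match Theorems 1--4 of \cite{GA}, and Section~\ref{sec:proofs} proves them. The appendix treats the tight converse.

\section{Definitions}\label{sec:def}
Fix a law $q(x^{(1)},x^{(2)},y^{(1)},y^{(2)})$ on finite alphabets. Write
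\[
X=(X^{(1)},X^{(2)}),\quad Y=(Y^{(1)},Y^{(2)}),\quad S=(X,Y),\quad
K=|\mathcal X^{(1)}||\mathcal X^{(2)}||\mathcal Y^{(1)}||\mathcal Y^{(2)}|.
\]
Logarithms are binary. The speaker in round $i$ is node $k(i)$, where $k(i)=1$ for odd $i$ and $k(i)=2$ for even $i$.

In a \emph{code} of length $n$ with $r$ rounds, the pairs $X_{1:n}$ are i.i.d.\ with law $q(x)$. Node $k$ holds $X^{(k)}_{1:n}$ and private randomness $M_k$, and $M_1,M_2,X_{1:n}$ are independent. The discrete message $C_i$ is a function of $C_{1:i-1}$ and of what the speaker holds. The output $\hY^{(k)}_{1:n}$ is a function of $\bC=C_{1:r}$ and of what node $k$ holds. The \emph{error} is the $\ell_1$ distance between the law of $(X_{1:n},\hY_{1:n})$ and the product law $q^n$. A pair $(R_{12},R_{21})$ is \emph{admissible with $r$ rounds} if there are codes of all large lengths $n$, with error tending to zero, such that
\[
\sum_{i\text{ odd}}H(C_i)\le nR_{12},\qquad \sum_{i\text{ even}}H(C_i)\le nR_{21}.
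\]

A \emph{protocol} with $r$ rounds is a joint law of $S$ and a \emph{transcript} $\bF=F_{1:r}$, on finite alphabets, of the form
\begin{equation}\label{eq:prot}
p(\mathbf f,x,y)=q(x)\prod_{i=1}^r\pi_i\big(f_i\,|\,f_{1:i-1},x^{(k(i))}\big)\prod_{k=1}^2\sigma_k\big(y^{(k)}\,|\,\mathbf f,x^{(k)}\big),
\end{equation}
where the $\pi_i$ and $\sigma_k$ are stochastic matrices. One reads off from \eqref{eq:prot} the Markov chains
\begin{align}
&F_i-F_{1:i-1}X^{(1)}-X^{(2)}\ \ (i\text{ odd}), &&F_i-F_{1:i-1}X^{(2)}-X^{(1)}\ \ (i\text{ even}),\label{eq:mc1}\\
&Y^{(1)}-\bF X^{(1)}-X^{(2)}Y^{(2)}, &&Y^{(2)}-\bF X^{(2)}-X^{(1)}Y^{(1)}.\label{eq:mc2}
\end{align}
The marginal $p_S$ of a protocol need not equal $q$. Let $\mathcal P(r,L)$ be the set of $r$-round protocols with $p_S=q$ and $|\mathcal F_i|\le L$ for every $i$. For any protocol put
\[
\alpha=I(X^{(1)};\bF|X^{(2)}),\qquad \beta=I(X^{(2)};\bF|X^{(1)}),\qquad \gamma=I(Y;\bF|X).
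\]

\section{Statement of the Results}\label{sec:res}
\subsection{Converse results}
\noindent$\bullet$ \emph{One round:}
\begin{theorem}\label{thm:1}
If $(R_{12},0)$ is admissible with one round, then $Y^{(1)}-X^{(1)}-X^{(2)}$ under $q$, and some protocol in $\mathcal P(1,K)$ satisfies
\[
R_{12}\ge I(F_1;X^{(1)}Y^{(1)}Y^{(2)}|X^{(2)}).
\]
\end{theorem}

\noindent$\bullet$ \emph{A fixed number of rounds (the main theorem):}
\begin{theorem}\label{thm:2}
If $(R_{12},R_{21})$ is admissible with $r\ge1$ rounds, then some protocol in $\mathcal P(r,K+1)$ satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
R_{12}&\ge I(X^{(1)};\bF|X^{(2)}),\\
R_{21}&\ge I(X^{(2)};\bF|X^{(1)}),\\
R_{12}+R_{21}&\ge I(X^{(1)};\bF|X^{(2)})+I(X^{(2)};\bF|X^{(1)})+I(Y^{(1)};Y^{(2)}|X).
\end{aligned}
\end{equation}
\end{theorem}
The outer bound of \cite{GA} is the convex closure of the pairs satisfying \eqref{eq:main} for some law with marginal $q$, the chains \eqref{eq:mc1}--\eqref{eq:mc2}, and $|\mathcal F_i|\le K\prod_{j<i}|\mathcal F_j|+1$. Every member of $\mathcal P(r,K+1)$ is such a law. Theorem~\ref{thm:2} therefore contains their theorem, including its cardinality bounds.

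\medskip
\noindent$\bullet$ \emph{A bound that does not depend on the number of rounds:}
\begin{theorem}\label{thm:3}
Consider the laws $p(u,s)$ with $p_S=q$, $|\mathcal U|\le K+1$ and $I(X^{(1)};X^{(2)}|U)\le I(X^{(1)};X^{(2)})$ that obey \eqref{eq:mc2} with $U$ in place of $\bF$. A pair that is admissible with some finite number of rounds lies in the convex hull of the pairs satisfying \eqref{eq:main}, with $U$ in place of $\bF$, for one of these laws.
\end{theorem}

\section{Achievability Results}\label{sec:ach}
\begin{theorem}\label{thm:4}
Suppose that $X^{(1)}=X^{(2)}$ under $q$. Let $U$ be a discrete variable, jointly distributed with $S\sim q$, such that $Y^{(1)}-UX-Y^{(2)}$. Then every nonnegative pair with $R_{12}+R_{21}>I(Y;U|X)$ is admissible with two rounds.
\end{theorem}
\emph{Discussion:} Taking $U=F_{1:r}$ gives Theorem~4 of \cite{GA} and uses only the last of its $r$ rate conditions. The layered codebook of \cite{GA} is not needed, because two independent uniform messages together index a single codebook. The statement is also a special case of \cite{YGA}. Our proof is Wyner's soft covering \cite{Wyner}, analyzed by Jensen's inequality in the manner of \cite{YAG,Yassaee}, and we claim no novelty for that technique.

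\section{Proofs}\label{sec:proofs}
The converse results rest on three lemmas. The first is the familiar equivalence of mixed and behavioral strategies \cite{Kuhn}.

\begin{lemma}\label{lem:fact}
The joint law of the inputs, messages and outputs of a code factors as in \eqref{eq:prot}, with blocks in place of letters. In particular, a code of length one with finite message alphabets defines a protocol.
\end{lemma}
\begin{proof}
Fix the inputs. A given transcript and pair of outputs occur exactly when each node, shown the appropriate prefixes of that transcript, makes all its prescribed moves (its messages, then its output). The conditions on node $k$ involve only $M_k$, so the probability is a product of two factors. Expand each factor by the chain rule, in the order of the moves. This gives \eqref{eq:prot}, where $\pi_i$ and $\sigma_k$ are the probabilities that a node makes its next prescribed move, given that it makes its earlier ones.
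\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
If $(R_{12},R_{21})$ is admissible with $r$ rounds, there is a sequence of $r$-round protocols along which $p_S\to q$ and
\begin{equation}\label{eq:approx}
\alpha\le R_{12}+o(1),\qquad \beta\le R_{21}+o(1),\qquad \alpha+\beta+\gamma\le R_{12}+R_{21}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Take codes of length $n$ with errors $\epsilon_n\to0$. At a cost of $o(1)$ in the rates, we may assume that the message alphabets are finite. Indeed, choose finite sets that contain all the messages with probability at least $1-1/n$, and send a stop symbol from the first exception onward. This adds at most one bit to each $H(C_i)$ and at most $2/n$ to the error.

Given a single input pair $X$, the nodes act as follows. Independently of $X$, node~1 draws a uniform $J\in\{1,\dots,n\}$ and independent letters $X^{(2)}_{1:J-1}$, $X^{(1)}_{J+1:n}$ from the marginals of $q$. It attaches
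\[
Z=(J,X^{(2)}_{1:J-1},X^{(1)}_{J+1:n})
\]
to its first message. Each node puts its real input in position $J$. It draws each letter it still lacks privately, from the conditional law under $q$ given the other node's letter in that position, which is part of $Z$. The nodes then run the code and keep the $J$th output letters.

This is a code of length one. By Lemma~\ref{lem:fact} it defines a protocol, with $F_1=(Z,C_1)$, $F_i=C_i$ for $i>1$, and $S=(X_J,\hY_J)$. Whatever the value of $J$, the triple $(X_{1:n},\bC,\hY_{1:n})$ has the same law as in the original code. Hence $\|p_S-q\|_1\le\epsilon_n$. By the chain rule, and because dropping conditions cannot decrease entropy,
\begin{align}
H(X^{(1)}_{1:n}|X^{(2)}_{1:n}\bC)&=\textstyle\sum_j H(X^{(1)}_j|X^{(1)}_{j+1:n}X^{(2)}_{1:n}\bC)\le nH(X^{(1)}|X^{(2)}\bF),\label{eq:h1}\\
H(X^{(2)}_{1:n}|X^{(1)}_{1:n}\bC)&=\textstyle\sum_j H(X^{(2)}_j|X^{(2)}_{1:j-1}X^{(1)}_{1:n}\bC)\le nH(X^{(2)}|X^{(1)}\bF),\label{eq:h2}\\
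H(\hY_{1:n}|X_{1:n}\bC)&\le\textstyle\sum_j H(\hY_j|X_{1:n}\bC)\le nH(Y|X\bF).\label{eq:h3}
\end{align}

Put $\eta_i=H(C_i|C_{1:i-1}X_{1:n})\ge0$. Since the inputs are i.i.d., \eqref{eq:h1} gives
\begin{equation}\label{eq:rounds}
n\alpha\le I(X^{(1)}_{1:n};\bC|X^{(2)}_{1:n})=\sum_{i=1}^r\big[H(C_i|C_{1:i-1}X^{(2)}_{1:n})-\eta_i\big].
\end{equation}
The even terms vanish by Lemma~\ref{lem:fact}. Treating \eqref{eq:h2} in the same way, we get
\begin{equation}\label{eq:budget}
n\alpha+\sum_{i\text{ odd}}\eta_i\le\sum_{i\text{ odd}}H(C_i),\qquad
n\beta+\sum_{i\text{ even}}\eta_i\le\sum_{i\text{ even}}H(C_i).
\end{equation}
This proves the first two inequalities in \eqref{eq:approx}.

For the third, couple $(X_{1:n},\hY_{1:n})$ with a sample of $q^n$ so that they differ with probability at most $\epsilon_n$. Fano's inequality gives $H(X_{1:n}\hY_{1:n})\ge nH(q)-1-n\epsilon_n\log K$. As $p_S\to q$, it follows that $H(\hY_{1:n}|X_{1:n})\ge nH(Y|X)-o(n)$. Together with \eqref{eq:h3}, this yields
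\begin{equation}\label{eq:rand}
\sum_{i=1}^r\eta_i=H(\bC|X_{1:n})\ge I(\hY_{1:n};\bC|X_{1:n})\ge n\gamma-o(n).
\end{equation}
Now add the two inequalities in \eqref{eq:budget}.
\end{proof}

By a \emph{cost} we mean a sum of terms $I(V;F_{1:j}|W)$, where $V$ and $W$ are functions of $S$. Thus $\alpha$, $\beta$ and $\gamma$ are costs.

\begin{lemma}[Pruning]\label{lem:prune}
Given an $r$-round protocol and $m\ge1$ costs, there is an $r$-round protocol with the same $p_S$, with none of these costs larger, and with $|\mathcal F_i|\le K+m-1$ for every $i$.
\end{lemma}
\begin{proof}
Among the $r$-round protocols with the given $p_S$ and no larger costs, let $p$ have the fewest transcripts of positive probability. A \emph{continuation} of a history $h=f_{1:i-1}$ is a value $u$ of $F_i$ with $p(h,u)>0$. Suppose that some $h$ has at least $K+m$ continuations. The real vectors $\lambda=(\lambda_u)$, indexed by them, that solve the $K$ equations
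\begin{equation}\label{eq:lin}
\sum_u\lambda_u\,p(h,u,s)=0\qquad\text{for all }s
\end{equation}
then form a space of dimension at least $m$. For a solution with all $\lambda_u\ge-1$, let $p_\lambda$ equal $(1+\lambda_u)p$ on the transcripts that begin with $(h,u)$, and $p$ elsewhere.

The law $p_\lambda$ is a protocol. Indeed, let $k=k(i)$ and sum \eqref{eq:lin} over all components of $s$ except $x^{(k)}$. This gives $\sum_u\lambda_u\pi_i(u|h,x^{(k)})=0$ whenever $p(h,x^{(k)})>0$. Multiplying the entries of these rows of $\pi_i$ by $1+\lambda_u$ therefore keeps them stochastic, and it produces $p_\lambda$.

By \eqref{eq:lin}, the law of $(F_{1:i-1},S)$ is unchanged, and in particular so is $p_S$. For $j\ge i$, the probability of a prefix $f_{1:j}$ is affine in $\lambda$, and the conditional law of $S$ given a surviving prefix is unchanged. Since
\[
I(V;F_{1:j}|W)=H(V|W)-\sum_{f_{1:j}}p(f_{1:j})\,H(V|W,F_{1:j}=f_{1:j}),
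\]
each cost changes by a linear function of $\lambda$.

Choose a nonzero solution at which the first $m-1$ of these functions vanish, and choose its sign so that the last is nonpositive. It has a negative entry, because $\sum_u\lambda_up(h,u)=0$. Scale it so that its least entry is $-1$. Then $p_\lambda$ has no larger costs and fewer transcripts than $p$, a contradiction.

So every history has at most $K+m-1$ continuations. Number them separately for each history, and let the speaker send the number instead of the message. Each prefix of the old transcript determines the corresponding prefix of the new one, and conversely. We thus obtain a protocol with the same $p_S$, the same costs and the required alphabets.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Take the protocols of Lemma~\ref{lem:embed}. In each of them $Y^{(1)}-\bF X-Y^{(2)}$, so
\[
\gamma\ge I(Y^{(2)};\bF|X)\ge I(Y^{(1)};Y^{(2)}|X).
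\]
Replace $\gamma$ in \eqref{eq:approx} by the right-hand side, which depends only on $p_S$. The three inequalities then survive Lemma~\ref{lem:prune}, applied with the two costs $\alpha$ and $\beta$. Every message alphabet can now be taken to be $\{1,\dots,K+1\}$, so the matrices $\pi_i,\sigma_k$ converge along a subsequence. Their limits define a protocol with $p_S=q$, and it satisfies \eqref{eq:main} by continuity. This proves Theorem~\ref{thm:2}.

For Theorem~\ref{thm:1} we have $r=1$ and $R_{21}=\beta=0$. Keep $\gamma$ in \eqref{eq:approx}, prune with the single cost $\alpha+\gamma=I(F_1;X^{(1)}Y|X^{(2)})$, and take a limit as before. Summing \eqref{eq:prot} over $y^{(2)}$ and $f_1$ shows that $Y^{(1)}-X^{(1)}-X^{(2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Let $U$ be the transcript given by Theorem~\ref{thm:2}. As in \cite{GA}, for odd $i$ the chain \eqref{eq:mc1} gives
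\[
I(X^{(1)};X^{(2)}|F_{1:i-1})=I(X^{(1)}F_i;X^{(2)}|F_{1:i-1})\ge I(X^{(1)};X^{(2)}|F_{1:i}),
\]
and even $i$ is symmetric. Hence $I(X^{(1)};X^{(2)}|U)\le I(X^{(1)};X^{(2)})$.

Keep the laws $p(s|u)$ fixed, which preserves \eqref{eq:mc2}. Vary the weights $p(u)\ge0$ subject to the $K+1$ linear equations that fix $p_S$ and $I(X^{(1)};X^{(2)}|U)$. These weights form a polytope whose vertices have at most $K+1$ nonzero entries, so each vertex gives a law allowed in the theorem. Write the original weights as a convex combination of vertices, and let $\alpha_\ell,\beta_\ell$ be the values of $\alpha,\beta$ at the $\ell$th vertex. Both quantities are affine on the polytope. Therefore $(R_{12},R_{21})$ is the same combination of the pairs
\[
(R_{12}-\alpha+\alpha_\ell,\ R_{21}-\beta+\beta_\ell),
\]
each of which satisfies \eqref{eq:main} for its own vertex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
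In this proof $x,u,y$ denote blocks of length $n$, and $p$ is the $n$-fold product of the law of $(X,U,Y)$. Let $N=\lfloor2^{nR_{12}}\rfloor\lfloor2^{nR_{21}}\rfloor$. For every $x$ and every $t\in\{1,\dots,N\}$, draw a codeword $U(x,t)\sim p(\cdot|x)$ independently. Each node sends a uniform index at its own rate, and the two indices form a uniform $T\in\{1,\dots,N\}$. Both nodes know $x$, and node $k$ draws its output from $p(y^{(k)}|U(x,T),x)$. By the Markov chain in the hypothesis, the law produced by a given codebook is
\[
Q(x,y)=\frac{p(x)}{N}\sum_{t=1}^N p(y|U(x,t),x).
\]

Let $\mathsf X,\mathsf U,\mathsf Y$ be the input, the selected codeword and the output. Averaged over the codebook, they have law $p$. Put $\Lambda=Q(\mathsf X,\mathsf Y)/p(\mathsf X,\mathsf Y)$. Given $(T,\mathsf X,\mathsf U,\mathsf Y)$, each codeword $U(\mathsf X,t)$ with $t\ne T$ still has law $p(\cdot|\mathsf X)$. Therefore
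\begin{equation}\label{eq:cover}
\E[\Lambda\,|\,T,\mathsf X,\mathsf U,\mathsf Y]\le1+\Delta,\qquad
\Delta=\frac{p(\mathsf Y|\mathsf U,\mathsf X)}{N\,p(\mathsf Y|\mathsf X)}.
\end{equation}
By the law of large numbers, $\frac1n\log\Delta\to I(Y;U|X)-R_{12}-R_{21}<0$ in probability. Jensen's inequality and bounded convergence now give
\[
\E\sum_{x,y}\sqrt{p(x,y)Q(x,y)}=\E\,\Lambda^{-1/2}\ge\E\,(1+\Delta)^{-1/2}\to1.
\]
By the Cauchy--Schwarz inequality, $\|Q-q^n\|_1^2\le8\big(1-\sum\sqrt{pQ}\big)$. The expected error thus tends to zero, and so does the error of some sequence of codebooks.
\end{proof}

\begin{remark}
The same calculation proves the covering lemma of \cite{GA} for a codebook with layers $F_1,\dots,F_r$ of rates $R'_1,\dots,R'_r$. Let $\mathsf U=\mathsf F_{1:r}$ be the selected codewords. An index whose common prefix with $T$ has length exactly $j$ has conditional mean likelihood $p(\mathsf Y|\mathsf F_{1:j},\mathsf X)$, and the fraction of such indices is at most $2^{-n(R'_1+\dots+R'_j)}$. So \eqref{eq:cover} holds with
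\[
\Delta=\sum_{j=1}^r2^{-n(R'_1+\dots+R'_j)}\,\frac{p(\mathsf Y|\mathsf F_{1:j},\mathsf X)}{p(\mathsf Y|\mathsf X)},
\]
which tends to zero in probability if $R'_1+\dots+R'_j>I(Y;F_{1:j}|X)$ for every $j$.
\end{remark}

\appendices
\section{The tight converse}
Suppose that the nodes also share a variable $\omega$ with at most $2^{nR_0}$ values, independent of the inputs and the private randomness. Put $\gamma_1=I(Y;F_1|X)$. We show that if $(R_{12},R_{21})$ is admissible with $r$ rounds in this model, then some protocol in $\mathcal P(r,K+3)$ satisfies
\[
R_{12}\ge\alpha,\qquad R_{21}\ge\beta,\qquad R_0+R_{12}\ge\alpha+\gamma_1,\qquad R_0+R_{12}+R_{21}\ge\alpha+\beta+\gamma.
\]
This is the converse part of \cite[Theorem~1]{YGA}, with alphabets that do not grow with the round.

After making the message alphabets finite, let node~1 draw $\omega$ itself and send $(\omega,C_1)$ as its first message. Follow the proof of Lemma~\ref{lem:embed} for this code, whose forward rate is $R_0+R_{12}$. It gives the second and fourth inequalities up to $o(1)$. The first also holds up to $o(1)$, because the term $i=1$ of \eqref{eq:rounds} equals $I(X^{(1)}_{1:n};C_1|X^{(2)}_{1:n}\omega)\le H(C_1)$. Next, \eqref{eq:h3} remains true with $(\omega,C_1)$ and $F_1$ in place of $\bC$ and $\bF$. As in \eqref{eq:rand}, this gives $\eta_1\ge n\gamma_1-o(n)$, and \eqref{eq:budget} then yields the third inequality up to $o(1)$. Apply Lemma~\ref{lem:prune} with the four costs $\alpha,\beta,\gamma,\gamma_1$ and pass to a convergent subsequence.

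\end{document}
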